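\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A direct proof of the Lin--Tran theorem on two-player affine maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\IC}{IC}

\begin{document}

\begin{abstract}
Lin and Tran showed that an incentive compatible outcome function on a finite two-player type space becomes an affine maximizer once the second player's types are suitably replaced. We give the new types by one formula and verify it in one line from the definition of incentive compatibility, with no auxiliary results. We also reprove their sharpness theorems, using two outcomes and types that are indifferent between them.
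\end{abstract}

\maketitle

\section{Introduction}

A mechanism collects reports from $n$ players, selects one of $m$ outcomes, and charges each player a payment. Its outcome function is incentive compatible (IC) if suitable payments make honest reporting a dominant strategy. The standard examples are the affine maximizers, which select an outcome maximizing a weighted sum of the reported values plus an offset. By Roberts' Theorem \cite{Roberts}, there are no other surjective examples when types are unrestricted, $m\ge3$, and zero weights are allowed. This extends to certain restricted type spaces \cite{CMT}, but it can fail on bounded ones \cite[\S2.1]{MS}.

Lin and Tran \cite{LT} proposed to keep the outcome function, viewed as a table indexed by reports, and to change the types attached to those reports. Their main result is the following.

\begin{theorem}[{\cite[Theorem 1.1]{LT}}]\label{thm:main}
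Let $\calT^1\times\calT^2$ be a finite type space on two players and $m\ge1$ outcomes. For every $g\in\IC(\calT^1\times\calT^2)$ there is a type space $\calS^2$ such that $g$ is an affine maximizer on $\calT^1\times\calS^2$.
\end{theorem}

The only earlier proof we know is \cite[\S4.1]{LT}. Its idea, which we keep, is that each report of player 2 confronts player 1 with a list of prices, and that the negative of this list can serve as a new type for player 2. That step is short, and the work lies in producing the lists. Lin and Tran pass to single-player problems by a result quoted from \cite{CT}. They quote the taxation principle, which says that a single player's payment depends only on the outcome. They then assign sufficiently large prices to the outcomes that are never selected \cite[Lemma 3.1]{LT}, and conclude by a feasibility criterion for affine maximizers \cite[Lemma 3.8]{LT}.

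We replace this construction by a formula. Let $T_{l,k}$ be the value of outcome $k$ to the $l$-th type of player 1, and let $U_{l,j}$ be the profit of that type when she is honest and player 2 reports $j$. The $j$-th new type of player 2 values outcome $k$ at
\begin{equation}\label{eqn:S}
S_{j,k}=\min_l\,\bigl(U_{l,j}-T_{l,k}\bigr).
\end{equation}
The verification is the single line \eqref{eqn:chain} below. It does not need to know that payments depend only on outcomes, it makes no distinction between selected and unselected outcomes, and it involves no large constant.

The operation in \eqref{eqn:S} is classical. Up to sign it is the conjugate of the profit function, whose role as a price list is well known \cite[\S5.2]{FK}, \cite{NS}; see also \cite{Rochet}. In tropical algebra it gives the principal solution of a system of linear inequalities \cite{CG}. Our contribution to Theorem \ref{thm:main} is the observation that, applied directly to the given payments, it makes all the intermediate results unnecessary.

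Lin and Tran also showed that several strengthenings of Theorem \ref{thm:main} are false. For the next theorem they use three type spaces, on six, four and three outcomes, together with a criterion in terms of tropical determinants. We show that one type space on two outcomes serves for all three parts.

\begin{theorem}[{cf.\ \cite[Theorem 1.2]{LT}}]\label{thm:counter}
Let $n\ge2$ and $m=2$. Let $\calT^1=((0,0),(0,1))$, let $\calT^a=((0,0),(1,1))$ for $2\le a\le n$, and put $\calT=\calT^1\times\dots\times\calT^n$.
\begin{enumerate}
\item[(i)] If $n\ge3$, some $g\in\IC(\calT)$ is not an affine maximizer on any $\calS$ with $\IC(\calS^1)=\IC(\calT^1)$.
\item[(ii)] Some $g\in\IC(\calT)$ is not an affine maximizer on any $\calS$ with $\IC(\calS)=\IC(\calT)$.
\item[(iii)] Some $g,h\in\IC(\calT)$ are not both affine maximizers on any $\calS$ with $\IC(\calS^1)=\IC(\calT^1)$.
\end{enumerate}
\end{theorem}

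Two outcomes also suffice for their result on symmetric outcome functions.

\begin{theorem}[{cf.\ \cite[Theorem 1.3]{LT}}]\label{thm:sym}
Let $\calT^1=((0,0),(1,1),(0,1))$. Some symmetric $g\in\IC(\calT^1\times\calT^1)$ is not an affine maximizer on any $\calS^1\times\calS^1$ with $\IC(\calS^1)=\IC(\calT^1)$.
\end{theorem}

These examples rely on indifferent types, which the statements in \cite{LT} permit. They give no information about generic type spaces.

Section \ref{sec:background} contains the definitions and an example. Section \ref{sec:two} contains a lemma that is needed only for Theorems \ref{thm:counter} and \ref{thm:sym}. The three theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:summary} closes with a question.

\vskip12pt\noindent
\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. Player $a$ has $r_a\ge1$ possible reports, and $R=[r_1]\times\dots\times[r_n]$ is the set of report profiles. A type space $\calS=\calS^1\times\dots\times\calS^n$ that is compared with $\calT$ always has the same $m$ and $R$.

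\section{Background}\label{sec:background}

\subsection{Background on mechanism design}\label{sec:defs}
We use the model of \cite{LT}. The type space of player $a$ is an ordered tuple $\calT^a=(t^a_1,\dots,t^a_{r_a})$ of vectors in $\R^m$. These are the rows of the type matrix $T^a$. An outcome function is a map $g:R\to[m]$. It is \emph{incentive compatible} on $\calT=\calT^1\times\dots\times\calT^n$, written $g\in\IC(\calT)$, if there are payments $p_1,\dots,p_n:R\to\R$ such that
\begin{equation}\label{eqn:ic}
T^a_{x_a,g(x)}-p_a(x)\ \ge\ T^a_{x_a,g(y)}-p_a(y)
\end{equation}
for every player $a$ and all $x,y\in R$ that agree outside coordinate $a$.

The function $g$ is an \emph{affine maximizer} on $\calT$ if, for some $\alpha_1,\dots,\alpha_n>0$ and $\gamma\in\R^m$, it is IC for a single player with report set $R$ and types
\begin{equation}\label{eqn:sum}
w(x)=\alpha_1t^1_{x_1}+\dots+\alpha_nt^n_{x_n}+\gamma,\qquad x\in R.
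\end{equation}

\subsection{The new types as a tropical product}
This subsection is only illustrative. In the min-plus algebra, \eqref{eqn:S} is the matrix product $S=U^\top\odot(-T)$. Thus $S$ is the entrywise largest matrix with $T_{i,k}+S_{j,k}\le U_{i,j}$ for all $i,j,k$. The proof of Theorem \ref{thm:main} shows that equality holds at $k=g(i,j)$.

\begin{example}
Take the first player's type matrix and the outcome function of \cite[Example 2.2]{LT}:
\[
T=\begin{bmatrix}0&2&3\\0&4&2\\0&3&7\end{bmatrix},\qquad
g=\begin{bmatrix}2&1&1\\2&1&2\\3&3&3\end{bmatrix}.
\]
Honesty is optimal for player 1 if she pays $0,3,5$ for outcomes $1,2,3$. These payments give
\[
U=\begin{bmatrix}-1&0&0\\1&0&1\\2&2&2\end{bmatrix},\qquad
S=\begin{bmatrix}-1&-3&-5\\0&-4&-5\\0&-3&-5\end{bmatrix}.
\]
For instance, row 2 of $T$ plus row 1 of $S$ is $(-1,1,-3)$, whose maximum $U_{2,1}=1$ is in position $g(2,1)=2$. Outcome 1 is absent from the first column of $g$, and the formula supplies $S_{1,1}$ in the same way as every other entry.
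\end{example}

\section{Type spaces with two outcomes}\label{sec:two}

In this section $m=2$. The \emph{margin} of a type $(v_1,v_2)$ is $v_2-v_1$.

\subsection{Single-player case}
Part (a) of the next lemma is the usual monotonicity condition, and part (b) is a special case of \cite[Theorem 3.4]{LT}. We prove both.

\begin{lemma}\label{lem:margin}
Let $\calT$ be a single-player type space with margins $d_1,\dots,d_r$.
\begin{enumerate}
\item[(a)] A function $f:[r]\to[2]$ is IC if and only if $d_i\le d_j$ whenever $f(i)=1$ and $f(j)=2$.
\item[(b)] The set $\IC(\calT)$ determines which of the inequalities $d_i\le d_j$ hold.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $f$ is IC with payment $p$, and $f(i)=1$, $f(j)=2$, then \eqref{eqn:ic} gives $d_i\le p(j)-p(i)\le d_j$. Conversely, choose $c$ with $d_i\le c$ on $f^{-1}(1)$ and $d_j\ge c$ on $f^{-1}(2)$. Charge $0$ for outcome 1 and $c$ for outcome 2.

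(b) For $i\ne j$, part (a) shows that $d_i\le d_j$ if and only if some IC function has $f(i)=1$ and $f(j)=2$. For the forward direction, let $f(l)=2$ exactly when $l=j$ or $d_l>d_j$.
\end{proof}

\subsection{Multi-player case}
Let $g$ be an affine maximizer on $\calS$, and let $d^a_i$ be the margin of the $i$-th type in $\calS^a$. Lemma \ref{lem:margin}(a), applied to the weighted sums \eqref{eqn:sum} formed from $\calS$, gives
\begin{equation}\label{eqn:score}
\sum_a\alpha_ad^a_{x_a}\le\sum_a\alpha_ad^a_{y_a}
\qquad\text{whenever } g(x)=1 \text{ and } g(y)=2.
\end{equation}

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{thm:main} uses only the two definitions in Section \ref{sec:defs}.

\subsection{Proof of Theorem \ref{thm:main}}
Let $T$ be the type matrix of player 1, and let $p$ be her payment in \eqref{eqn:ic}. Put $U_{i,j}=T_{i,g(i,j)}-p(i,j)$, and let $\calS^2$ have the type matrix $S_{j,k}=\min_{l\in[r_1]}(U_{l,j}-T_{l,k})$. For all $i,j,k$,
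\begin{equation}\label{eqn:chain}
T_{i,k}+S_{j,k}\ \le\ T_{i,g(i,j)}-p(i,j)\ \le\ T_{i,g(i,j)}+S_{j,g(i,j)}.
\end{equation}
The first inequality comes from taking $l=i$ in the minimum. The second says that $U_{l,j}\ge T_{l,g(i,j)}-p(i,j)$ for every $l$, which is \eqref{eqn:ic}. So $g(i,j)$ is a best outcome for the sum of row $i$ of $T$ and row $j$ of $S$. Hence $g$ is IC on these sums with zero payments, and it is an affine maximizer on $\calT^1\times\calS^2$ with $\alpha_1=\alpha_2=1$ and $\gamma=0$. \qed

\begin{remark}
As in \cite{LT}, outcome functions are indexed by reports, so repeated vectors cause no difficulty. They can also be avoided. Adding $jN$ to every entry of row $j$ of $S$ does not change which outcomes are best. If the rows of $T$ are distinct and $N$ is large, this makes the new types distinct, and likewise all $r_1r_2$ sums.
\end{remark}

\subsection{Proof of Theorem \ref{thm:counter}}
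Every outcome function that ignores $x_1$ is IC on $\calT$ with zero payments, since player 1 has no influence and the other players are indifferent.

Suppose that such a function is an affine maximizer on $\calS$, where $\IC(\calS^1)=\IC(\calT^1)$. By Lemma \ref{lem:margin}(b), the margins of $\calS$ satisfy $d^1_1<d^1_2$. Suppose also that, for some fixed reports of the others, player 2 moves the outcome from 1 to 2 by changing his report from $j$ to $j'$. Let player 1 change her report from 2 to 1 at the same time, which affects neither outcome. Then \eqref{eqn:score} gives $\alpha_1d^1_2+\alpha_2d^2_j\le\alpha_1d^1_1+\alpha_2d^2_{j'}$. Therefore, whatever the weights,
\begin{equation}\label{eqn:strict}
d^2_j<d^2_{j'}.
\end{equation}

(i) Let $g(x)=1$ if $x_2=x_3$, and $g(x)=2$ otherwise. (A parity pattern also underlies \cite[\S4.2]{LT}.) With $x_3=1$, \eqref{eqn:strict} gives $d^2_1<d^2_2$. With $x_3=2$ it gives $d^2_2<d^2_1$, a contradiction.

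(ii) Let $g(x)=x_2$. A function of $x_a$ alone is IC on a product if and only if it is IC on the $a$-th factor: fix the other reports for one direction, and charge the other players nothing for the converse. So $\IC(\calS)=\IC(\calT)$ implies $\IC(\calS^a)=\IC(\calT^a)$ for every $a$. Now \eqref{eqn:strict} gives $d^2_1<d^2_2$, whereas Lemma \ref{lem:margin}(b) gives $d^2_1=d^2_2$.

(iii) Let $g(x)=x_2$ and $h(x)=3-x_2$. By \eqref{eqn:strict}, the first requires $d^2_1<d^2_2$ and the second requires $d^2_2<d^2_1$. \qed

\subsection{Proof of Theorem \ref{thm:sym}}
Let $g(i,j)=1$ if $i=1$ or $j=1$, and $g(i,j)=2$ otherwise. This function is symmetric. It is IC with zero payments, because types 1 and 2 are indifferent, while an honest type 3 obtains her preferred outcome 2 whenever any report would.

If $\IC(\calS^1)=\IC(\calT^1)$, then the margins of $\calS^1$ satisfy $d_1=d_2<d_3$ by Lemma \ref{lem:margin}(b). Suppose $g$ is an affine maximizer on $\calS^1\times\calS^1$. Since $g(1,3)=1$ and $g(2,2)=2$, \eqref{eqn:score} gives $\alpha_1d_1+\alpha_2d_3\le\alpha_1d_2+\alpha_2d_2$. Hence $d_3\le d_2$, a contradiction. \qed

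\section{Summary}\label{sec:summary}

On a finite two-player type space, the types required by the Lin--Tran theorem are given by one min-plus product, formed from the first player's profits and values. Her incentive constraints are all that is needed to check this. The limits of the theorem are already visible with two outcomes, if indifferent types are allowed.

Formula \eqref{eqn:S} does not involve $\calT^2$, and neither our proof nor that of \cite{LT} keeps $\calS^2$ close to $\calT^2$. It would be interesting to know under which conditions on $g$ a small change of the second player's types is enough.

\end{document}
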